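# One Gradient per Sample: Tight Limits on Permutation Sampling and Linear Scaling for Smooth Nonconvex Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

CentralVR is a variance-reduced method that visits the data in permuted order and evaluates one gradient per sample in each epoch. We determine, up to logarithmic factors, the best dimension-free guarantee for *any* method with this access pattern on smooth, possibly nonconvex, sums of $n$ functions. Let $K=L\Delta/\epsilon^2$, where $L$ is the smoothness constant and $\Delta$ the initial gap. For large $n$ and $K$, finding an $\epsilon$-stationary point takes $\widetilde\Theta(n^{3/4}K)$ sample visits when every component is smooth, and $\widetilde\Theta(n^{4/5}K)$ under mean-squared smoothness. The lower bounds allow randomization, unlimited memory and adaptively chosen orders, and they use exponentially large dimension. A truncated form of CentralVR attains them. Sampling with replacement, or taking a second gradient at each visit, is polynomially faster. For smooth components and $p$ workers that communicate once per epoch, linear scaling ends at about $p=n^{1/4}$. It is attained up to that point if the data may be redistributed between epochs.

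## 1 Introduction

Many learning problems have the form

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

De and Goldstein [1] designed CentralVR to solve (1) on many machines. Their method makes three choices:

1. Each epoch visits every sample once, in permuted order.
2. Each visit costs one gradient, because the error correction is read from a table.
3. Workers communicate only after a full local epoch.

They prove linear convergence for one worker, with strongly convex components sampled *with replacement*. Their experiments use permutations and show nearly linear scaling in the number of workers.

We ask how strong a guarantee is compatible with these three choices. We keep the smoothness assumption of [1], drop convexity, and allow arbitrary update rules. In this setting each of the three choices has a polynomial price.

### 1.1 Background

Variance reduction (VR) corrects a sampled gradient with an older gradient of the same sample. SAGA [2] and CentralVR store the older gradient. SVRG [3] and SARAH [4] recompute it, and so evaluate two gradients per sample.

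Write $K=L\Delta/\epsilon^2$. With independent sampling, SAGA finds an $\epsilon$-stationary point in $O(n+n^{2/3}K)$ evaluations [5], and recursive estimators need $O(n+\sqrt nK)$ [6, 7]. Peng, Tang and Jia [8] showed that the latter bound is optimal for randomized algorithms even when every component is smooth. Theirs is the closest lower bound to ours, and it places no restriction on the order of access.

Less is known for permutations. On convex problems, reshuffled SGD is at least as good as independent sampling in the sense of [9]. Under smoothness alone, the nonconvex bounds for shuffled VR in [10, 11, 12] are $O(nK)$, the same as for gradient descent. Whether shuffling can reach the rates of independent sampling is raised in [12]. The survey [13] reports no lower bound specific to shuffled VR, and the lower bounds it collects all concern particular algorithms.

Our proof borrows several ideas. Chains of gated stages and hidden random directions come from oracle lower bounds [14, 15, 16]. Tracing an accurate estimate back to its samples comes from fingerprinting [17, 18]. Objectives whose iterates record the samples already used appear in [19].

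### 1.2 Contributions

- First, we prove lower bounds for all randomized methods that take one gradient per sample per epoch. They exceed the bound of [8] by factors $n^{1/4}$ and $n^{3/10}$, up to logarithms.
- Second, we match them with a truncated, mini-batch form of CentralVR.
- Third, we find the optimal number of epochs for every number of workers when data may be redistributed. The lower bound also covers fixed shards.
- Finally, we check that both restrictions on a single worker matter. Removing either one beats the lower bound.

**Table 1: Sample visits for one worker, omitting an additive $n$.**

| Access to the data | Smooth components | Mean-squared smoothness |
|---|---|---|
| Unrestricted [7, 8] | $\Theta(n^{1/2}K)$ | $\Theta(n^{1/2}K)$ |
| With replacement, one gradient (Proposition 3) | $O(n^{2/3}K)$ | $O(n^{2/3}K)$ |
| Permutations, two gradients (Proposition 3) | $O(n^{2/3}K)$ | $O(n^{3/4}K)$ |
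| **Permutations, one gradient (Theorem 1)** | $\widetilde\Theta(n^{3/4}K)$ | $\widetilde\Theta(n^{4/5}K)$ |

## 2 One-Gradient Methods: single-worker case

### 2.1 Model Overview

A *one-gradient method* works in epochs of $n$ queries. A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$, and each index is queried exactly once per epoch. Indices, query points and the output may be arbitrary measurable functions of earlier answers and a random seed. An epoch counts as $n$ visits even if some answers are ignored.

The class contains CentralVR, shuffled SAGA, and shuffled SGD with any momentum, batching or adaptive step size.

### 2.2 Permutation Sampling

After $r$ samples have been used, the next one comes from the remaining $n-r$. The current iterate depends on the used samples, so the gradient estimate can be biased. Lemma 1 bounds this bias in terms of $r/n$. A safe response is to move only during a short initial part of the epoch.

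### 2.3 Algorithm Details for Truncated CentralVR

**Algorithm 1.** The parameters are an integer $q$ and the step size $\eta=1/(3L)$. Starting from $\tilde x=0$, repeat the following cycle.

1. *Table epoch.* Store $\nabla f_i(\tilde x)$ for all $i$, together with their average $\bar g$.
2. *Update epoch.* Draw a uniform permutation. Split its first $q^3$ indices into batches $\mathcal B_0,\dots,\mathcal B_{q-1}$ of size $q^2$. From $x_0=\tilde x$, iterate
$$x_{t+1}=x_t-\eta v_t,\qquad v_t=\frac1{q^2}\sum_{i\in\mathcal B_t}\big(\nabla f_i(x_t)-\nabla f_i(\tilde x)\big)+\bar g .$$
3. Ignore the rest of the epoch and set $\tilde x=x_q$.

The output $\hat x$ is uniform among the points $x_t$, $0\le t<q$, of all cycles.

## 3 Complexity Analysis

We assume $f(0)-\inf f\le\Delta$ and one of the following conditions, for all $x,x'$:

$$\text{(I)}\quad \max_i\|\nabla f_i(x)-\nabla f_i(x')\|\le L\|x-x'\|,$$

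$$\text{(A)}\quad \frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2 .$$

Put $\gamma=1/4$ under (I) and $\gamma=1/5$ under (A). All proofs are in Section 7.

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ such that the following holds, under either condition, for $n\ge n_0$ and $K=L\Delta/\epsilon^2\ge1$.*

*(a) With $q=\lfloor(n/4)^\gamma\rfloor$, Algorithm 1 achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ in $2\lceil 6K/q\rceil$ epochs.*

*(b) There is a dimension $d$, depending only on $n$, $K$ and the number of epochs $E$, with the following property. For every one-gradient method that stops after*

$$1\le E\le \frac{cK}{n^\gamma\log^4(nK)}$$

*epochs, some instance in $\mathbb R^d$ satisfying the assumptions has $\|\nabla f(\hat x)\|>\epsilon$ with probability at least $0.9$.*

#### Remark on the Exponents

The hard function is a chain of stages. Up to logarithms, each stage lowers the objective by about $B$ and hides $B$ directions. Every gradient is corrupted by a vector of norm $B$ that belongs to the sample. A second gradient of the same sample would cancel that vector. With only one, each direction takes about $B^2$ samples to estimate, and the estimates stay correlated with the $B^3$ samples used.

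The way out of the stage is visible only in those correlated samples, all of which have already been visited. The method must therefore wait for the next epoch. A set of $B^3$ components can supply a constant average slope under (I) when $B^4\approx n$, and under (A) when $B^5\approx n$.

#### Remark on the Scope

The hard function is nonconvex, and its dimension is exponential in a polynomial of $n$ and $K$. Part (b) says nothing about convex sums or low dimension, and it does not conflict with the convergence theorem of [1].

## 4 Distributed Methods

Now let $p$ divide $n$, and put $m=n/p$. At the start of each epoch, the method splits the indices into $p$ shards of size $m$. The split may change between epochs. Each worker queries every index of its shard once, using only the earlier epochs, the seed and its own new answers. All information is pooled when the epoch ends. CentralVR-Sync [1] with equal shards is such a method.

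**Theorem 2.** *Theorem 1(b) holds for $p$ workers with $n^\gamma$ replaced by*

$$q_*=\min\{n^\gamma,\ m^{1/3}\},$$

*and with $d$ also allowed to depend on $p$. Conversely, $O(1+K/q_*)$ epochs suffice when shards may be redrawn at random in each epoch.*

#### Remark on Linear Scaling

An epoch takes $m$ units of parallel time. Under (I), for $K$ large, the optimal time is therefore

$$\widetilde\Theta\Big(K\max\big\{n^{3/4}/p,\ (n/p)^{2/3}\big\}\Big).$$

It falls linearly in $p$ up to $p=n^{1/4}$, and like $p^{-2/3}$ afterwards. Under (A) the change occurs at $p=n^{2/5}$.

## 5 Variants of Other VR Methods

The following routine bounds are included for comparison. Part (a) recovers the rate of [5].

**Proposition 3.** *Let $n\ge4$. One worker can achieve $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ in either of the following ways.*

*(a) It uses $O(n+n^{2/3}K)$ visits with one gradient each, if indices may be drawn with replacement between table epochs.*

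*(b) It uses $O(n+n^{2/3}K)$ visits under (I), or $O(n+n^{3/4}K)$ under (A), if it follows random permutations but takes two gradients per visit.*

## 6 Conclusion

On smooth nonconvex sums, the access pattern of CentralVR allows about $n^{1/4}$ gradient steps' worth of progress per epoch. No update rule or ordering strategy improves this by more than logarithmic factors. It remains open whether the logarithms can be removed, and whether the lower bound holds in polynomial dimension.

## 7 Proofs of Technical Results

Constants in $O(\cdot)$ are absolute. We write $x=x^+-x^-$ for positive and negative parts, and $\odot$ for the entrywise product. A scalar subtracted from a vector is subtracted from every entry.

### 7.1 Lemmas

**Lemma 1.** *Let $d_1,\dots,d_n$ have mean $\bar d$ and mean squared norm $s^2$. Delete at most $r\le n/2$ of them. Let $\hat d$ be the mean of $b$ of the others, drawn uniformly without replacement. Then*

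$$\mathbb E\|\hat d-\mathbb E\hat d\|^2\le \frac{2s^2}{b},\qquad \|\mathbb E\hat d-\bar d\|\le\min\Big\{\frac{4r}{n}\max_i\|d_i\|,\ 2s\sqrt{\frac rn}\Big\}.$$

*Proof.* The remaining vectors have mean squared norm at most $2s^2$, and sampling without replacement does not increase the variance. The bias is minus the sum of $d_i-\bar d$ over the deleted indices, divided by the number remaining. Bound this sum by the triangle inequality or by Cauchy–Schwarz. ∎

The next lemma is a form of the random rotation argument of [14, 15].

**Lemma 2.** *Let $U$ be a uniformly random $H\times D$ matrix with orthonormal columns, where $H>2n$. In round $t$ a player picks $a_t$, sees $U^\top a_t$, picks $\zeta_t$, and sees $U\zeta_t$. After $t<n$ rounds it picks a unit vector $v$, possibly at random. Then*

$$\mathbb E\,\mathrm{dist}^2\big(U^\top v,\ \mathrm{span}\{\zeta_1,\dots,\zeta_t\}\big)\le\frac{2nD}{H-2n}.$$

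*Proof.* Set $a_{t+1}=v$. Let $g_l$ be the normalized component of $a_l$ orthogonal to
$$\mathcal L_l=\mathrm{span}\{a_{l'},U\zeta_{l'}:l'<l\},$$
or zero if there is none.

An orthogonal map fixing $\mathcal L_l$ pointwise preserves the first $l-1$ rounds, so it preserves the conditional law of $U$. The conditional mean of $\|U^\top g\|^2$ is thus the same for all unit $g\perp\mathcal L_l$. Summing over a basis shows that it is at most $D/(H-2n)$. Hence $Z=\sum_l\|U^\top g_l\|^2$ has mean at most $nD/(H-2n)$.

The nonzero $g_l$ are orthonormal, and $v=U\zeta+\sum_l\alpha_lg_l$ for some $\zeta$ in the span of the $\zeta_l$. Projecting away from the range of $U$ gives $(1-Z)\|\alpha\|^2\le1$. Also $\|U^\top v-\zeta\|^2\le Z\|\alpha\|^2$. The squared distance is at most $2Z$ when $Z\le1/2$, and at most $1\le 2Z$ otherwise. ∎

Let $H=2^h$. Call the elements of $\mathcal V=\{\pm H^{-1/2}\}^H$ *words*. Call a unit vector $w$ *regular* if $H\|w\|_4^4\le4$. The next lemma builds a smooth *decoder*. At its approximate stationary points, the weight lies on words correlated with a given vector $a$.

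**Lemma 3.** *There is a function $V(a,y)$, where $a\in\mathbb R^H$ and $y$ has a block $y_*\in\mathbb R^{\mathcal V}$, with these properties.*

*(i) $V(0,0)\le0$. The quantities $-\inf V$, $\sup\|\nabla_aV\|$ and the Lipschitz constant of $\nabla V$ are $O(h^2)$.*

*(ii) If $\|\nabla_yV\|\le3$, then $\|y_*\|\le1.01$.*

*(iii) Let $\|a-w\|\le0.01$ with $w$ regular. Suppose $\nabla_yV=J+e$, where $J\ge0$ is supported on the block $y_*$, $\|J\|\le2$ and $\|e\|\le0.002$. Then the entries of $y_*^+$ at words with $\langle v,a\rangle\ge0.4$ have norm at least $0.9$.*

*Proof.* **Construction.** For each dyadic interval $I\subseteq[H]$, take a block $y_I$ indexed by $\{\pm1\}^I$, with weight $\varpi_I=|I|/H$. Use the Euclidean norm $\|y\|^2=\sum_I\varpi_I\|y_I\|^2$, and take gradients in this norm. Put $y_*=y_{[H]}$, identifying sign strings with words. Let $\mathcal K$ be the set on which every block is nonnegative with norm at most 1.

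Put $t_l=\tanh(\sqrt H a_l/200)$, and define scores

$$g_I(\sigma)=\frac1{|I|}\sum_{l\in I}\frac{1+\sigma_lt_l}{2}\in[0,1],\qquad G_I=\sum_\sigma g_I(\sigma)\,y_{I,\sigma}^2 .$$

For a singleton $I$, let $s_I=(1,1)$. If $I$ has halves $I',I''$, let $s_I=(y_{I'}+o)\otimes(y_{I''}+o)$, where $o$ is the indicator of the all-plus string. Set

$$Q(a,y)=-\sum_I\varpi_I\big(\lambda G_I+\langle y_I,s_I\rangle\big),\qquad\lambda=10^6(h+1).$$

On $\mathcal K$, each bracket has value and first two derivatives $O(\lambda)$ as a function of its three blocks and of $a_I/\sqrt{\varpi_I}$. There are $h+1$ levels, each of total weight 1. So $|Q|$, $\|\nabla_aQ\|$ and the Lipschitz constant of $\nabla Q$ are at most $\Lambda/2$, for some $300\le\Lambda=O(h^2)$. Define

$$V(a,y)=\min_{\bar y\in\mathcal K}\Big\{Q(a,\bar y)+\frac\Lambda2\|y-\bar y\|^2\Big\}.$$

This problem is $\Lambda/2$-strongly convex, so its minimizer $\bar y$ is $O(1)$-Lipschitz in $(a,y)$. Moreover $\nabla V=(\nabla_aQ(a,\bar y),\Lambda(y-\bar y))$. This proves (i) and (ii).

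**One block.** For (iii), evaluate $G_I$ and $s_I$ at $\bar y$. Optimality says that

$$2\lambda g_I\odot\bar y_I+J_I+e_I$$

lies in the normal cone of the nonnegative unit ball at $\bar y_I$. Here $J_I$ is $s_I$ plus the nonnegative contribution of the parent block, or plus $J$ at the root. Thus $J_I\ge s_I$ and $\|J_I\|\le8$.

Let $s'$ be the part of $s_I$ on strings with $g_I\ge G_I+4/\lambda$. The direction $d=s'-\langle s',\bar y_I\rangle\bar y_I$ has nonpositive inner product with the normal cone, and $\|d\|\le\|s'\|$. On the other hand,

$$\langle2\lambda g_I\odot\bar y_I+J_I,\ d\rangle\ \ge\ 8\langle s',\bar y_I\rangle+\|s'\|^2-8\langle s',\bar y_I\rangle=\|s'\|^2 .$$

Therefore $\|s'\|\le\|e_I\|$.

**Summing over blocks.** The squared entries of $\bar y_{I'}+o$ dominate a probability distribution of mean score at least $G_{I'}$: take the squared entries of $\bar y_{I'}$ and put the missing mass on $o$. So the squared entries of $s_I$ dominate a distribution of mean score at least $(G_{I'}+G_{I''})/2$. That distribution has mass at most $\|e_I\|^2$ on scores of $G_I+4/\lambda$ or more. Hence

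$$G_I\ge\tfrac12(G_{I'}+G_{I''})-4/\lambda-\|e_I\|^2 .$$

For a singleton, the same argument applies with the first term replaced by the better of the two scores. Multiplying by $\varpi_I$ and summing gives

$$G_{[H]}\ge\max g_{[H]}-4(h+1)/\lambda-\|e\|^2\ge\max g_{[H]}-10^{-5}.\tag{2}$$

**Reading the root.** Let $a'=200\,t/\sqrt H$, so that $g_{[H]}(v)=\frac12+\langle v,a'\rangle/400$. Both $a\mapsto a'$ and $a\mapsto a-a'$ are 1-Lipschitz. Regularity and $|\tanh x-x|\le x^2$ give $\|w'-w\|\le0.01$. Thus $a'$ is within $0.02$ of both $a$ and $w$.

Hölder's inequality gives $\|w\|_1\ge\sqrt H/2$, so some word has $\langle v,a'\rangle\ge0.48$. A word with $\langle v,a\rangle<0.4$ therefore scores at least $0.06/400$ below the maximum. By (2), the other words carry squared mass at least $0.9$ in $\bar y_*$. Finally, $\|y_*-\bar y_*\|\le0.01$. ∎

### 7.2 Proof of the Upper Bounds

Consider one cycle. Write $e_t=v_t-\nabla f(x_t)$ and $\Sigma=\sum_{t<q}\mathbb E\|x_{t+1}-x_t\|^2$. Smoothness and $\eta=1/(3L)$ give

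$$f(x_{t+1})\le f(x_t)-\frac{\|\nabla f(x_t)\|^2}{6L}+\frac{\|e_t\|^2}{6L}-L\|x_{t+1}-x_t\|^2 .$$

It therefore suffices to show

$$\sum_{t<q}\mathbb E\|e_t\|^2\le6L^2\Sigma,\tag{3}$$

since $R$ cycles then give $\mathbb E\|\nabla f(\hat x)\|^2\le6L\Delta/(Rq)$.

**Theorem 1(a).** Condition on the earlier batches. Apply Lemma 1 to $d_i=\nabla f_i(x_t)-\nabla f_i(x_0)$, with $b=q^2$ and $r=q^3$. Since $4q^{1/\gamma}\le n$, the bias is at most $L\|x_t-x_0\|/q$. Hence
$$\mathbb E\|e_t\|^2\le3L^2q^{-2}\,\mathbb E\|x_t-x_0\|^2\le 3L^2\Sigma/q,$$
which gives (3).

**Theorem 2.** Take $q=\lfloor\min\{(n/4)^\gamma,m^{1/3}\}\rfloor$. All workers fill the table. One worker then performs the update epoch on a fresh random shard, which contains at least $q^3$ samples.

**Proposition 3(a).** Draw the batches with replacement and take $q=\lfloor n^{1/3}\rfloor$. The bias vanishes, and (3) follows as before.

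**Proposition 3(b).** Use batches of size $q$ and the estimator of [4]:
$$v_0=\bar g,\qquad v_t=v_{t-1}+\frac1q\sum_{i\in\mathcal B_t}\big(\nabla f_i(x_t)-\nabla f_i(x_{t-1})\big).$$
Take $q=\lfloor(n/4)^{1/3}\rfloor$ under (I), and $q=\lfloor(n/4)^{1/4}\rfloor$ under (A). By Lemma 1 with $r=q^2$, each increment has bias at most $L\|x_t-x_{t-1}\|/q$. So $e_t$ is a martingale of second moment at most $2L^2\Sigma/q$, plus a bias of second moment at most $L^2\Sigma/q$. This gives (3). ∎

### 7.3 The Hard Instance

#### Parameters

We treat $p$ workers, since Theorem 1(b) is the case $p=1$. There are two cases.

- If $\lceil6m^{1/3}\rceil>\lfloor n^\gamma\rfloor$, put $B=\lfloor n^\gamma\rfloor$ and $k=B^3/200$.
- Otherwise, put $B=\lceil6m^{1/3}\rceil$ and $k=\infty$.

In both cases $B\le n^{1/4}$ and $B\le7q_*$. There are $T=E+1$ stages, and $T\le 2K$ if $c$ is small. Set

$$\delta=10^{-3},\quad \tau=\frac1{100n},\quad A=C_1h^2,\quad W=C_2A,\quad \theta=\frac{\delta}{W|\mathcal V|^{B/2}}.$$

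Here $H=2^h$ is the least power of two above $C_3n^7K$, so $h=O(\log(nK))$. The absolute constants $C_1,C_2,C_3$ are sufficiently large. An integer $N$ will be chosen last.

#### Auxiliary functions

Let $\chi_{\alpha,\alpha'}$ be a fixed smooth nondecreasing function that equals 0 up to $\alpha$ and 1 from $\alpha'$ on.

Let $\rho(x)=\kappa(\|x\|)x$, where $t\kappa(t)$ is smooth and concave, equals $t$ on $[0,2]$, and equals 3 on $[4,\infty)$. Then $\kappa$ is positive and nonincreasing, $\|\rho\|\le3$, $\|D\rho\|\le1$ and $\|D^2\rho\|=O(1)$. Put $\rho_\ell(x)=\ell\rho(x/\ell)$.

Let $\psi(u)$ equal $\|u^+\|^2$ when $\|u^+\|\le1/2$, and $\|u^+\|-1/4$ otherwise. Its gradient is the projection of $2u^+$ onto the unit ball. In particular it is nonnegative and 2-Lipschitz.

#### Variables and secrets of one stage

Each stage has its own variables:

- a *probe* $a\in\mathbb R^H$ and decoder variables $y$;
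- *registers* $r_j\in\mathbb R^{\mathcal V^j\times[N]}$ for $j=1,\dots,B$, with radii $\ell_j=1$ for $j<B$ and $\ell_B=B$;
- an *exit variable* $z\in\mathbb R^N$.

Each stage also has its own independent secrets:

- a uniform orthonormal frame $U=(w_1,\dots,w_B,u_1,\dots,u_n)$ in $\mathbb R^H$;
- a uniform *password* in $[N]$ for every tuple of words $\mathbf v\in\mathcal V^j$, $1\le j\le B$;
- a uniform *exit password* $\iota\in[N]$.

Let $c_j\in\mathbb R^{\mathcal V^j}$ list the entries of $\rho_{\ell_j}(r_j)$ at the coordinates ($\mathbf v$, password of $\mathbf v$). Put $c_0=1$, and define

$$\phi_j=\|(c_j-\theta)^+\|,\qquad \xi=\frac{z_\iota}{\sqrt{B^2+\|z\|^2}}.$$

Write $\xi_s$ for the value of $\xi$ in stage $s$. The *gate* of stage $s$ is $\Gamma=\chi_{1/4,1/2}(\xi_{s-1})$, with $\Gamma=1$ for $s=1$.

The following weights select the first register that is not yet filled:

$$\alpha_j=\frac\pi2\big(1-\chi_{1/9,4/9}(\phi_j^2)\big),\qquad\beta_j=\sin^2\alpha_j\prod_{l<j}\cos^2\alpha_l .$$

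They are nonnegative and sum to at most 1. Next define $\omega_j\in\mathbb R^{\mathcal V}$ by

$$\omega_j(v)=\Gamma\,\Big(1-\chi_{0.005,0.01}\big(\|\rho(a)-w_j\|^2\big)\Big)\,\chi_{0.3,0.4}\big(\langle v,\rho(a)\rangle\big)\,\rho(y_*)_v .$$

Near any point, at most one $\omega_j$ is nonzero. Call a tuple $(v_1,\dots,v_j)$ *valid* if $\langle v_l,w_l\rangle\ge0.2$ for all $l\le j$. Observe that

$$\langle v,w_j\rangle<0.2\quad\Longrightarrow\quad\omega_j(v)\equiv0.\tag{4}$$

A full tuple $\mathbf v\in\mathcal V^B$ *marks* the samples

$$S(\mathbf v)=\{i:\ \max_j|\langle v_j,u_i\rangle|>\tau\}.$$

If $|S(\mathbf v)|<k$, put $\mu_0(\mathbf v)=1$. Otherwise put $\mu_i(\mathbf v)=1/|S(\mathbf v)|$ for $i\in S(\mathbf v)$. All other weights are zero, so $\sum_{i=0}^n\mu_i=1$. Finally, let

$$\hat c=\frac{(c_B-\theta)^+}{B},\qquad M_i=\Big(\big(\|\sqrt{\mu_i}\odot\hat c\|-\tfrac1{10\sqrt n}\big)^+\Big)^2\qquad(0\le i\le n).$$

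#### The components

The function $F_i$ is the sum, over the $T$ stages, of four terms:

$$\begin{aligned}
\Phi^{\rm pub}&=V(a,y)+\frac A2\|a\|^2+\frac{\|z\|^2}{20B}+\frac W2\sum_j\Big(\frac{\|r_j^+\|^2}{\ell_j}+\|r_j^-\|^2\Big),\\
\Phi^{\rm reg}&=-\sum_j\Big[W\psi(c_j-\theta)+\psi(c_{j-1}\otimes\omega_j+c_j-\theta)\Big],\\
\Phi_i^{\rm probe}&=-A\Gamma\Big[10+\sum_j\beta_j\langle w_j,\rho(a)\rangle+B\langle u_i,\rho_B(a)\rangle\Big],\\
\Phi_i^{\rm exit}&=-B\,\xi\,(M_0+nM_i).
\end{aligned}$$

Let $F=\frac1n\sum_iF_i$. We call the second $\psi$ term in $\Phi^{\rm reg}$ the $j$th *link*. It extends a stored tuple by a decoded word. The vector $\bar u=\frac1n\sum_iu_i$ has norm $n^{-1/2}$, so the average over $i$ of the bracket in $\Phi_i^{\rm probe}$ lies in $[4,16]$.

**Lemma 4.** *For all values of the secrets, $F(0)-\inf F=O(h^2BT)$. The $F_i$ satisfy (I) if $\gamma=1/4$, and (A) if $\gamma=1/5$, with constant $O(h^2)$.*

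*Proof.* A stage involves only its own variables and the preceding $z$. Stages of equal parity thus use disjoint variables, and it suffices to treat one stage.

**The gap.** The averaged stage is nonpositive at the origin. Since $\psi(c_j-\theta)\le\|r_j^+\|$, the terms of register $j$ that carry the factor $W$ sum to at least $-W\ell_j/2$. The $j$th link is at least $-9-3\ell_j$. The averaged probe and exit terms are at least $-16A$ and $-9B$. Lemma 3(i) and $\sum_j\ell_j\le2B$ complete the bound.

**Public and register terms.** The gradient of $\Phi^{\rm pub}$ is $O(h^2)$-Lipschitz. Each argument of $\psi$ has first and second derivatives $O(1)$. Each register occurs in at most three $\psi$ terms, and locally only one link involves $a$, $y$ or $\Gamma$. So $\nabla\Phi^{\rm reg}$ is $O(W)$-Lipschitz.

**Probe terms.** Consider the unit vector $\Omega(\alpha)=\bigotimes_j(\cos\alpha_j,\sin\alpha_j)$. Its first and second derivatives along a unit direction have norms at most $1$ and $\sqrt3$. The $\beta_j$ are the squared norms of mutually orthogonal projections of $\Omega$. Hence $\alpha\mapsto\beta$ has first and second derivatives $O(1)$ in the $\ell_1$ norm, independently of $B$.

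Each $\alpha_j$ depends only on $r_j$, with a bounded Lipschitz gradient. This handles the sum over $j$. The term containing $u_i$ is $AB^2$ times a function of $a/B$ and the preceding $z/B$ whose first two derivatives are bounded. So $\nabla\Phi_i^{\rm probe}$ is $O(A)$-Lipschitz.

**Exit terms.** Regard $M_i$ as a function of $\nu=(c_B-\theta)/B$, which has norm at most 4. Its gradient is $2\sqrt{\mu_i}$ times a radial soft-thresholding of $\sqrt{\mu_i}\odot\nu^+$. Soft-thresholding is nonexpansive, so for $i\ge1$,

$$\|\nabla M_i(\nu)-\nabla M_i(\nu')\|^2\le\frac4k\sum_{\mathbf v}\mu_i(\mathbf v)(\nu_{\mathbf v}-\nu'_{\mathbf v})^2 .$$

The right side is at most $4\|\nu-\nu'\|^2/k^2$ for each $i$. Its sum over $i\ge1$ is at most $4\|\nu-\nu'\|^2/k$. Both $M_i$ and its gradient vanish at 0. So the values, the gradients, and their difference quotients are $O(1/k)$ in the maximum norm over $i$, and $O(k^{-1/2})$ in the Euclidean norm over $i$. The corresponding bounds for $M_0$ are $O(1)$.

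The exit term depends smoothly on $r_B/B$ and $z/B$, and has prefactor $B$. By the product and chain rules, its constant is $O((1+n/k)/B)$ in (I) and $O((1+\sqrt{n/k})/B)$ in (A). In each case this is $O(1)$ for the corresponding $\gamma$. ∎

**Lemma 5.** *If all the $w_j$ in all stages are regular and $\xi_T<1/2$, then $\|\nabla F\|>\delta$.*

*Proof.* Suppose $\|\nabla F\|\le\delta$. Work in the first stage with $\xi<1/2$. Its gate equals 1. We use the following consequence of $\sum_i\mu_i=1$: the averaged exit term has gradient of norm at most $2\|\hat c\|$ with respect to $r_B$.

**Step 1: each register is empty or full.** The terms without the factor $W$ contribute $O(A)$ to $\nabla_{r_j}F$. Let $P_j$ be $\nabla\psi(c_j-\theta)$, placed on the password coordinates. For $C_2$ large,

$$\|r_j^+/\ell_j-r_j^--D\rho_{\ell_j}(r_j)P_j\|\le\delta .$$

Since $\|P_j\|\le1$, we get $\|r_j\|\le(1+\delta)\ell_j$. So $\rho_{\ell_j}$ is the identity near $r_j$. Since $P_j\ge0$, we then get $\|r_j^-\|\le\delta$. Comparing norms on the positive password coordinates gives

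$$|\phi_j/\ell_j-\min\{2\phi_j,1\}|\le2\delta .$$

Thus each register is *empty*, with $\phi_j\le2\delta$, or *full*, with $\phi_j\ge(1-2\delta)\ell_j$. In particular, $\beta$ is locally constant.

**Step 2: the probe finds the next direction.** Suppose some register is empty, and let $j$ be the first. Then $\beta_j=1$, and

$$\nabla_aF=Aa-A\,D\rho(a)w_j-AB\,D\rho_B(a)\bar u+O(h^2),$$

where the last constant does not depend on $C_1$ or $C_2$. We have $B\|\bar u\|\le n^{-1/4}$. For $C_1$ and $n_0$ large, it follows that $\|a\|<2$, and then that $\|a-w_j\|\le0.01$. Consequently $\omega_l=0$ locally for $l\ne j$.

**Step 3: the decoder supplies words.** Let $P=\nabla\psi(c_{j-1}\otimes\omega_j+c_j-\theta)$. Up to an error of norm $\delta$, the vector $\nabla_yV$ is supported on the root block and equals $D\rho(y_*)J^0$, where

$$J^0_v=\chi_{0.3,0.4}(\langle v,a\rangle)\sum_{\mathbf v}c_{j-1,\mathbf v}P_{(\mathbf v,v)} .$$

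We have $\|J^0\|\le\|c_{j-1}\|\le2$. By Lemma 3(ii), $\rho$ is the identity near $y_*$.

Split $c_{j-1}$ into its positive and negative parts. This writes $J^0$ as a nonnegative vector of norm at most 2, plus an error of norm at most $\delta$. Lemma 3(iii) now gives $\|\omega_j^+\|\ge0.9$.

**Step 4: an empty register is impossible.** Register $j-1$ is full, or $j=1$. In either case $\|c_{j-1}^+\|\ge0.99$. The positive part of the link's argument therefore has norm at least $0.99\cdot0.9-2\delta>1/2$, so $\|P\|=1$.

On the password coordinates of $r_j$, the vector $-\nabla F$ equals

$$P+W\big(2(c_j-\theta)^+-c_j^+/\ell_j+c_j^-\big),$$

plus an exit contribution of norm at most $4\delta$. Each entry in parentheses is at least $-\theta$. Taking the inner product with $P\ge0$ gives $\|\nabla F\|\ge1-5\delta$, a contradiction. So all registers are full.

**Step 5: the exit variable cannot be stationary.** Now $\|\hat c\|\ge0.998$. Using $((x-t)^+)^2\ge x^2/2-t^2$ for $x,t\ge0$, we obtain $\sum_{i=0}^nM_i\ge0.4$.

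The next stage, if there is one, is nonincreasing in its gate: the derivative is at most $-4A+9$. Put $\hat z=z/B$ and $\sigma=(1+\|\hat z\|^2)^{1/2}$. Then, for some $\Theta\ge0.4$,

$$\nabla_zF=\hat z/10-\Theta\,\nabla_{\hat z}\xi .$$

Coordinate $\iota$ gives

$$|\xi\sigma/10-\Theta(1-\xi^2)/\sigma|\le\delta .$$

So $-10\delta\le\xi<1/2$, and hence $\Theta/\sigma^2\le0.1$. The inner product with $\hat z$ gives

$$\|\hat z\|^2/10\le\Theta\xi/\sigma^2+\delta\|\hat z\|\le0.05+\delta\|\hat z\| .$$

Thus $\|\hat z\|\le1$ and $\Theta\le0.2$, a contradiction. ∎

**Lemma 6.** *For $N$ sufficiently large, the output of any $p$-worker one-gradient method after $T-1$ epochs has $\xi_T<1/4$ with probability at least $0.95$ over the secrets and the seed.*

*Proof.* We run the method against a modified oracle. In epoch $e$, this oracle keeps all terms of the stages before $e$, drops the exit term of stage $e$, and keeps only $\Phi^{\rm pub}$ in later stages. We show that, with high probability, all its answers agree with the true ones.

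**Passwords.** A query *hits* a tuple's password if the corresponding entry of $c_j$ has absolute value at least $\theta/6$. It hits an exit password if $\xi\ge1/4$. In epoch $e$, call the following passwords *forbidden*:

- all passwords of stages after $e$;
- the exit password of stage $e$;
- the passwords of invalid tuples in stage $e$.

Through epoch $e$, the modified run does not depend on passwords of the first two kinds.

For the third kind, condition on the seed and all other secrets. Suppose a query hits none of these passwords. An invalid tuple has an invalid prefix or an invalid last word. Using (4) in the latter case, its entry in the link's argument is below $3\theta/6+\theta/6-\theta<0$. Its entry in $c_j-\theta$ is also negative. Until the first hit, the run therefore agrees with one in which all invalid entries of the $c_j$ are replaced by zero. That run is independent of these passwords.

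In any query, at most $(18B/\theta)^2$ coordinates of each $\rho_{\ell_j}(r_j)$ reach absolute value $\theta/6$. At most 16 exit passwords per stage would give $\xi\ge1/4$. Each such guess is correct with probability $1/N$. So for large $N$, with probability at least $0.98$, no query hits a forbidden password and the output does not hit the last exit password.

**What a worker learns about the frame.** Fix an epoch $e$ and a worker. Condition on the seed, all passwords, and the frames of all other stages. In the modified run, the frame $U$ of stage $e$ is independent of the earlier epochs.

Consider the worker's $t$th query, with index $i_t$ and stage-$e$ probe $a$. The retained terms involve $U$ only through $U^\top a$. Also, $D\rho(a)w$ equals $\kappa(\|a\|)w$ plus a multiple of $a$ determined by $\langle w,a\rangle$. So the answer is determined by $U^\top a$ and by the vector

$$A\Gamma\,\kappa(\|a\|/B)\,U\zeta_t,\qquad \zeta_t=(b_t,\ Be_{i_t})\in\mathbb R^B\times\mathbb R^n,$$

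where

$$b_t=\frac{\kappa(\|a\|)}{\kappa(\|a\|/B)}\,(\beta+b').$$

The vector $b'$ comes from the single active link. Since $\omega_j$ contains the factor $\Gamma$, we have $\|b'\|=O(1/A)$. If $\Gamma=0$, take $b_t=0$. In all cases $\|b_t\|\le2$, and $b_t$ is determined by the query and $U^\top a$. The worker can thus be simulated by the player in Lemma 2.

At a given query, call a word $v$ *typical* if $U^\top v$ is within $\tau$ of the span of that worker's earlier $\zeta_t$ in this epoch. Call a tuple typical if all its words are.

The query determines a measure $\hat c_{\mathbf v}^2$ on full tuples, of total mass at most 9. Apply Lemma 2 to each word of a tuple sampled from this measure. The expected mass of atypical tuples is at most

$$9B\,\frac{2n(n+B)}{(H-2n)\tau^2}=O(n^5/H).$$

By Markov's inequality and a union bound, this mass is below $1/(100n)$ at every query, except with probability $O(n^7T/H)$. For $C_3$ large, that probability is at most $0.02$.

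**Valid typical tuples mark many used samples.** Let $\mathbf v$ be valid and typical, and put $S=S(\mathbf v)$. If the worker has not yet queried $i$ in this epoch, coordinate $i$ of the second block of every earlier $\zeta_t$ is zero. Then $i\notin S$. In particular, $S$ excludes the index now being queried, and $|S|\le m$.

The earlier indices $i_t$ are distinct. *This is where the restriction to one gradient per sample is used.* It makes the vector

$$\Big(e_j,\ -\frac1B\sum_tb_{t,j}e_{i_t}\Big)$$

orthogonal to every earlier $\zeta_t$. This vector has norm at most $3\sqrt n$. Pairing it with $U^\top v_j$ gives

$$0.2\le\langle v_j,w_j\rangle\le\frac1B\sum_{t:\,i_t\in S}b_{t,j}\langle v_j,u_{i_t}\rangle+2n\tau+3\sqrt n\,\tau .$$

The last two terms sum to at most $0.05$. By Cauchy–Schwarz and the orthonormality of the $u_i$,

$$(0.15B)^2\le\sum_{t:\,i_t\in S}b_{t,j}^2 .$$

Summing over the $B$ values of $j$ gives $0.0225B^3\le4|S|$, so $|S|\ge B^3/200$.

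If $k$ is finite, it follows that $\mu_0(\mathbf v)=0$, and that $\mu_i(\mathbf v)=0$ for the queried index $i$. If $k=\infty$, then $B^3\ge216m$, and no valid typical tuple exists.

**The two runs agree.** Suppose no forbidden password is hit and the atypical mass is always below $1/(100n)$. In epoch $e$, the vector $\hat c$ of stage $e$ is then supported on valid tuples. Only atypical tuples contribute to $M_0$ or to $M_i$ for the queried $i$. So both functions vanish, together with their gradients.

In later stages the gates are closed and no password is hit, so every dropped term vanishes locally. The modified answers are therefore the true answers, and the two runs coincide. ∎

### 7.4 Proof of the Lower Bounds in Theorems 1 and 2

Write a uniform unit vector as a normalized Gaussian. Chebyshev's inequality, applied to its second and fourth powers, shows that it is regular with probability $1-O(1/H)$. For $C_3$ large, all $BT$ vectors $w_j$ are regular with probability at least $0.95$.

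By Lemmas 5 and 6, the output after $E=T-1$ epochs satisfies $\|\nabla F\|>\delta$ with probability at least $0.9$. Averaging over the secrets gives one fixed instance with the same property.

Let $L_0=O(h^2)$ be the smoothness constant from Lemma 4, and rescale:

$$f_i(x)=\frac{\epsilon^2L_0}{\delta^2L}\,F_i\Big(\frac{\delta L}{\epsilon L_0}\,x\Big).$$

A method for the $f_i$ is also a method for the $F_i$, with the same access pattern. The $f_i$ satisfy the required smoothness condition with constant $L$. The event $\|\nabla F\|>\delta$ becomes $\|\nabla f\|>\epsilon$. Finally,

$$f(0)-\inf f=O\big(h^4BT\epsilon^2/L\big).$$

Since $T\le2E$, $B\le7q_*$ and $h=O(\log(nK))$, this gap is at most $\Delta$ whenever $E\le cK/(q_*\log^4(nK))$ and $c$ is small enough. This proves the lower bound in Theorem 2. Taking $p=1$ proves Theorem 1(b). ∎

## References

1. S. De and T. Goldstein. Efficient distributed SGD with variance reduction. *ICDM*, 2016.
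2. A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.
3. R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
4. L. M. Nguyen, J. Liu, K. Scheinberg and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
5. S. J. Reddi, S. Sra, B. Póczos and A. Smola. Fast incremental method for smooth nonconvex optimization. *CDC*, 2016.
6. C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
7. Z. Li, H. Bao, X. Zhang and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.
8. Y. Peng, Z. Tang and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
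9. Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005.
10. G. Malinovsky, A. Sailanbayev and P. Richtárik. Random reshuffling with variance reduction: New analysis and better rates. arXiv:2104.09342.
11. D. Medyakov, G. Molodtsov, S. Chezhegov, A. Rebrikov and A. Beznosikov. Variance reduction methods do not need to compute full gradients: Improved efficiency through shuffling. arXiv:2502.14648.
12. D. T. Nguyen, T. H. Tran and L. M. Nguyen. Adjusted shuffling SARAH: Advancing complexity analysis via dynamic gradient weighting. arXiv:2506.12444.
13. K. Emmanouilidis. Random reshuffling: General analysis and improved rates. arXiv:2612.42798.
14. B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
15. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
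16. Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
17. C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
18. T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
19. T. Koren, R. Livni, Y. Mansour and U. Sherman. Benign underfitting of stochastic gradient descent. *NeurIPS*, 2022.
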